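# Heavy-tailed Streaming Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

High-probability bounds for clipped stochastic gradient descent require hyper-parameters that depend on unknown quantities. Tsai, Prasad, Balakrishnan and Ravikumar therefore train several copies and keep the one with the smallest sequential validation loss. We ask whether the selected copy still concentrates, and show that it need not. For mean estimation, its worst-case probability of missing by $r$ standard errors is of order $r^{-2}$, $r^{-3}$ or $r^{-4}$ on three natural kinds of grid. We then give a one-pass validation rule that does concentrate. For any $m$ streaming learners and $n$ validation samples, its risk exceeds the average risk of the best learner by $O(\log(m/\delta)/n)$ with probability $1-\delta$. The rule needs only second moments, does not use $\delta$, and pays nothing for the dimension. It extends to position-dependent variance and to lists in which some learners diverge.

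## 1 Introduction

Gradient clipping lets a streaming estimator concentrate exponentially when the noise has only a finite variance. Tsai et al. [16] proved this for strongly convex risks at batch size one, and their bound has since been sharpened [4, 11]. These theorems prescribe the clipping level in terms of the noise, the failure probability $\delta$, and often the initial error.

The initial error is not available in practice, so the experiments of [16] use a different estimator. Several runs are trained on one stream. During the last fifth of the stream, each sample scores every run before it is used for training, and the run with the best total score is returned. This *sequential validation* stores no data. However, the scores are themselves heavy-tailed, and none of the theorems above covers the run it returns. This leads to our question:

> *Can a streaming estimator be tuned on its own heavy-tailed stream without losing exponential concentration?*

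Sequential validation loses it, but a different rule of comparable cost keeps it. Our contributions are the following.

- **The tail of sequential validation.** One heavily clipped run on the list can push the selected run back to the Chebyshev tail $r^{-2}$. Without such runs, the tail is of order $r^{-3}$ when the only choice is whether to clip, and $r^{-4}$ on a dyadic grid. We prove upper and lower bounds in all three cases (Theorem 1).
- **A rule with exponential concentration.** *Clipped validation* satisfies an oracle inequality with leading constant one and a remainder of optimal order, at every confidence level, for arbitrary learners that keep training (Theorem 2). To our knowledge, this is the first one-pass rule with such a guarantee under second moments alone.
- **Position-dependent variance.** We extend the rule to the unbounded noise model of [16] (Theorem 3). In mean estimation and linear regression, the cost of tuning depends only on the variance in a single direction.

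### 1.1 Related Work

**Tuning stochastic optimization.** Lawrence et al. [9] show that standard hold-out selection can be unreliable for Lipschitz losses, and give a remedy. Kreisler et al. [8] combine a grid of clipped runs with a validation step. Both fix $\delta$ and validate finished models. Validating while training was analyzed for bounded losses in [3], and Zhang and Lei [20] study its consistency as a selection rule.

**Aggregation.** The optimal cost of competing with $m$ predictors is $\log(m)/n$ [17]. For bounded problems it is attained with high probability in batch [1, 10] and online [18, 19]. We take from van der Hoeven, Zhivotovskiy and Cesa-Bianchi [18] the idea of scoring an expert at its midpoint with the current aggregate. For heavy-tailed expert losses, Moulin et al. [15] bound the expected regret.

**Batch heavy-tailed learning.** Audibert and Catoni [2] truncate loss differences at a level that does not depend on $\delta$, and obtain exponential deviations over convex classes. We use this idea too. Mendelson [13, 14] aggregates a fixed class under heavy tails by multi-stage batch procedures. The first stage of our Algorithm 2 is a median-of-means tournament in the spirit of [12, 14]. These methods treat fixed predictors, whereas ours change with every validation sample.

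## 2 Background and Problem Formulation

Let $x_1,\dots,x_N$ be i.i.d. with law $P$, and let $\Theta\subseteq\mathbb R^p$ be convex. The risk $\mathcal R(\theta)=\mathbb E\,\mathcal L(\theta,x)$ has minimizer $\theta^*\in\Theta$. We assume that $\mathcal R$ is $\tau$-strongly convex in some norm $\|\cdot\|$. Hence $\mathcal R(\theta)-\mathcal R(\theta^*)\ge\frac\tau2\|\theta-\theta^*\|^2$, and every convex combination $\bar u=\sum_j\pi_ju_j$ satisfies

$$\sum_j\pi_j\mathcal R(u_j)\ \ge\ \mathcal R(\bar u)+\frac\tau2\sum_j\pi_j\|u_j-\bar u\|^2. \tag{1}$$

Our noise condition is that, for all $\theta,\theta'\in\Theta$,

$$\mathbb E\big(\mathcal L(\theta,x)-\mathcal L(\theta',x)\big)^2\le\Big(v+A\max\{\|\theta-\theta^*\|,\|\theta'-\theta^*\|\}^2\Big)\|\theta-\theta'\|^2. \tag{2}$$

Integrating along the segment from $\theta$ to $\theta'$ shows that (2) holds whenever

$$\mathbb E\langle\nabla\mathcal L(\theta,x),u\rangle^2\le(v+A\|\theta-\theta^*\|^2)\|u\|^2\quad\text{for all }\theta,u.$$

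In [16], the gradient variance is at most $\alpha\|\theta-\theta^*\|_2^2+\beta$ and the risk is $\tau_u$-smooth. On $\Theta=\mathbb R^p$ this gives (2) with $v=\beta$ and $A=\alpha+\tau_u^2$. Since (2) involves one direction at a time, $v$ can be $p$ times smaller than $\beta$. We use two examples.

1. **Mean estimation.** Here $\mathcal L(\theta,x)=\frac12\|x-\theta\|_2^2$ and $x$ has covariance $\Sigma$. In the Euclidean norm, $\tau=A=1$ and $v=\|\Sigma\|_{\rm op}$.
2. **Linear regression.** Here $\mathcal L=\frac12(y-\langle x,\theta\rangle)^2$ and $y=\langle x,\theta^*\rangle+w$, with $\mathbb E[w\mid x]=0$ and $\mathbb E[w^2\mid x]\le\sigma^2$. Write $\Sigma=\mathbb Exx^\top$ and $\|u\|_\Sigma^2=u^\top\Sigma u$, and assume $\mathbb E\langle x,u\rangle^4\le C_4\|u\|_\Sigma^4$. By Cauchy–Schwarz, the conditions hold in $\|\cdot\|_\Sigma$ with $\tau=1$, $v=\sigma^2$ and $A=C_4$.

A *candidate* is any sequence $\theta^1,\theta^2,\dots$ in $\Theta$ with $\theta^t$ determined by $x_1,\dots,x_{t-1}$. The main example is a *run* of clipped SGD with level $\lambda\in(0,\infty]$ and delay $\gamma\ge0$. On $\mathbb R^p$ it is

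$$\theta^{t+1}=\theta^t-\frac{\mathrm{clip}(\nabla\mathcal L(\theta^t,x_t),\lambda)}{\tau(t+\gamma)},\qquad \mathrm{clip}(g,\lambda)=\min\{1,\lambda/\|g\|_2\}\,g .$$

Given $m\ge2$ candidates and the window $I=\{N-n+1,\dots,N\}$, sequential validation returns

$$\hat\theta_{\rm SV}=\theta^{N+1}_{\hat\jmath},\qquad \hat\jmath=\arg\min_j\sum_{t\in I}\mathcal L(\theta_j^t,x_t).$$

Ties go to the smaller level. Throughout, $c$ and $C$ denote positive absolute constants.

## 3 Main Results

We first analyze sequential validation for mean estimation on the real line. All runs start at $0$, and $n=N/5\ge3$ as in [16]. Define

$$\mathrm{Tail}(r)=\sup_{P:\ \mathbb Ex^2\le1}\ \Pr\Big(|\hat\theta_{\rm SV}-\theta^*|>\frac r{\sqrt N}\Big).$$

For the sample mean, the corresponding quantity is at most $r^{-2}$.

**Theorem 1.** *(Tail of sequential validation)*

*(a) Let $10\le r\le\sqrt N/20$. If some run on the list has level at most $\sqrt N/(600r)$, then*
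$$\mathrm{Tail}(r)\ge\frac1{125\,r^2}.$$
*One distribution witnesses this for all such lists. Conversely, $\mathrm{Tail}(r)\le Cm/r^2$ for every list of $m$ runs that includes the sample mean $(\lambda=\infty,\gamma=0)$.*

*(b) Let $1\le r\le N^{1/4}$. If all delays are zero, the smallest level is $\sqrt N$ and the largest is $\infty$, then*
$$c\,r^{-4}\le\mathrm{Tail}(r)\le C\,r^{-3}.$$

*(c) Both ends of (b) are attained. The levels $\{\sqrt N,\infty\}$ give $\mathrm{Tail}(r)\asymp r^{-3}$. The levels $\{2^i\sqrt N:0\le i\le\log_2N\}\cup\{\infty\}$ give $\mathrm{Tail}(r)\asymp r^{-4}$.*

**Remarks:**

a) The level prescribed in [16] for confidence $1-\delta$ is of order $\sqrt{N/\log(1/\delta)}$. So the run that causes the failure in part (a) is one that a user would add for extra confidence. The failure persists even if the list also contains the run whose own failure probability at radius $r$ is $e^{-cr^2}$.

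b) In part (c), adding candidates makes the tail lighter. With two levels, an outlier rewards the unclipped run for any small head start in its direction. On a dyadic grid, a run with a moderate level has exactly the same head start and receives the same reward.

c) The theorem does not contradict the experiments of [16], whose levels lie within a fixed factor of one another. By a union bound, the selected run always keeps the guarantee of the worst run on the list. It does not inherit the guarantee of the best.

We now give a rule that does.

> **Algorithm 1: Clipped validation**
>
> **Input:** $m$ candidates and a level $\nu>0$. Set $W_1=\dots=W_m=1/m$.
>
> For $t\in I$:
> 1. Set $\bar\theta^t=\sum_jW_j\theta_j^t\big/\sum_jW_j$.
> 2. For each $j$, set $y_j^t=\frac1\nu\Big[\mathcal L(\bar\theta^t,x_t)-\mathcal L\big(\tfrac{\bar\theta^t+\theta^t_j}2,x_t\big)\Big]$.
> 3. For each $j$, set $W_j\leftarrow W_j\exp\big(\mathrm{clip}(y_j^t,1)\big)$.
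>
> **Output:** $\hat\theta=\frac1n\sum_{t\in I}\bar\theta^t$.

The algorithm evaluates $m+1$ losses per sample and stores $O(m+p)$ numbers beyond the candidates.

**Theorem 2.** *(Streaming heavy-tailed validation) Suppose that (1) holds, that (2) holds with $A=0$, and that $\nu\ge3v/(2\tau)$. For any candidates and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal R(\hat\theta)\le\min_j\frac1n\sum_{t\in I}\mathcal R(\theta_j^t)+\frac{4\nu\log(m/\delta)}n .$$

**Remarks:**

a) The smallest allowed $\nu$ gives the remainder $6v\log(m/\delta)/(\tau n)$. This order is optimal even for Gaussian noise and constant candidates. The term $\log m$ is the minimax cost of aggregation [17], and $\log(1/\delta)$ is the cost of testing two candidates.

b) The level $\nu$ depends on neither $n$ nor $\delta$. For a candidate at distance $d$ from the aggregate, clipping the loss difference at $\nu$ amounts to clipping a directional derivative at $2\nu/d$. The distance that matters at confidence $1-\delta$ is $d\asymp\tau^{-1}\sqrt{v\log(1/\delta)/n}$. There the effective level is the usual $\sqrt{vn/\log(1/\delta)}$.

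c) The only input is an upper bound on $v/\tau$. Some input of this kind is to be expected. Without information on the variance, no mean estimator is sub-Gaussian at all confidence levels [5, Theorem 3.2].

d) The benchmark is the average risk over the window. If the excess risk decays like $1/t$ and $n=N/5$, its average is about $1.12$ times its final value.

When $A>0$, a diverging candidate can pull the aggregate into a region of arbitrarily large noise. Such candidates do arise when the delay is tuned [16]. We handle them with a short preliminary stage. The norm $\|\cdot\|$ may be unknown, as it is in regression. We only need a computable norm with $\|u\|_\circ\le\|u\|\le\sqrt\kappa\,\|u\|_\circ$.

> **Algorithm 2: Clipped validation with a pilot**
>
> **Input:** $m$ candidates, $n\le N/2$, and a radius $\rho>0$. Set
> $$\Delta=\tau\rho^2/6,\qquad \bar v=v+9\kappa A\rho^2,\qquad \ell=\lceil768\,\bar v/(\tau\rho)^2\rceil .$$
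> 1. Store $u_j=\theta_j^{N-2n+1}$. From the samples $x_{N-2n+1},\dots,x_{N-n}$, form $\lfloor n/\ell\rfloor$ consecutive blocks of length $\ell$.
> 2. Say that $j$ *beats* $k$ if the block mean of $\mathcal L(u_k,\cdot)-\mathcal L(u_j,\cdot)$ exceeds $\Delta/2$ in more than half of the blocks. Let $\hat u$ be an unbeaten $u_j$, or $u_1$ if there is none.
> 3. Run Algorithm 1 with $\nu=3\bar v/(2\tau)$ on the candidates
> $$\tilde\theta_j^t=\hat u+\min\{1,\,2\rho/\|\theta_j^t-\hat u\|_\circ\}\,(\theta_j^t-\hat u).$$

This takes one pass and $O(mp+m^2)$ memory, and the candidates keep training throughout.

**Theorem 3.** *(Position-dependent variance) Suppose that (1) and (2) hold. For any candidates and every $\delta\in(0,1)$, the following holds with probability at least $1-\delta-m\,e^{-\lfloor n/\ell\rfloor/8}$. If $\min_j\mathcal R(u_j)\le\mathcal R(\theta^*)+\Delta$, then Algorithm 2 returns $\hat\theta$ with*

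$$\mathcal R(\hat\theta)\le\min_j\frac1n\sum_{t\in I}\mathcal R(\theta_j^t)+\frac{6\bar v\log(m/\delta)}{\tau n}.$$

The choice $\rho^2=v/(9\kappa A)$ gives $\bar v=2v$, so $A$ and $\kappa$ leave the remainder. The premise then asks that one candidate reach a fixed accuracy that does not depend on $N$. The other candidates are unrestricted.

## 4 Consequences for Heavy-tailed Parameter Estimation

In this section Algorithm 2 is run with $\rho^2=v/(9\kappa A)$.

### 4.1 Heavy-tailed Mean Estimation

Let $Q_\delta(\theta)$ be the $(1-\delta)$-quantile of $\|\theta-\theta^*\|_2$, which is the metric reported in [16]. Add the stored points $u_j$ to the list as $m$ further constant candidates.

**Corollary 4.** *(Tuning a mean estimator) Let $v\ge\|\Sigma\|_{\rm op}$. For every $\delta<1/3$ with $n\ge C\log(2m/\delta)$ and $\min_jQ_\delta(u_j)^2\le v/27$,*

$$Q_{3\delta}(\hat\theta)^2\le\min_jQ_\delta(u_j)^2+\frac{24\,v\log(2m/\delta)}n .$$

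**Remarks:**

a) The best index may change with $\delta$, but $\hat\theta$ does not. One estimator therefore follows the lower envelope of all the candidates' quantile curves.

b) Das et al. [4, Theorem 1] prescribe, for each $\delta$, a run of length $T\gtrsim\log\log p$ with

$$Q_\delta\lesssim\frac{L^2\|\theta^1-\theta^*\|_2}{T}+\sqrt{\frac{\operatorname{Tr}\Sigma+L\sqrt{\|\Sigma\|_{\rm op}\operatorname{Tr}\Sigma}}{T}},\qquad L=\log\frac{\log T}\delta .$$

List their runs for $\delta_k=e^{-2^k}$, $0\le k\le\log_2N$, with $n=N/5$, $T=N-2n$ and $v=\|\Sigma\|_{\rm op}$. The remainder in Corollary 4 is absorbed by their bound. So a single estimator attains that bound at every $\delta$ covered by the corollary, using $O(\log N)$ runs.

### 4.2 Heavy-tailed Linear Regression

Suppose that $\tau_\ell I\preceq\Sigma\preceq\tau_uI$ with $\Sigma$ otherwise unknown. Take $\|\cdot\|_\circ=\sqrt{\tau_\ell}\,\|\cdot\|_2$ and $\kappa=\tau_u/\tau_\ell$.

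**Corollary 5.** *(Tuning a regression estimator) For every $\delta$ with $n\ge C\kappa C_4\log(m/\delta)$, the following holds with probability at least $1-2\delta$. If $\min_j\|u_j-\theta^*\|_\Sigma^2\le\sigma^2/(27\kappa C_4)$, then*

$$\|\hat\theta-\theta^*\|_\Sigma^2\le\min_j\frac1n\sum_{t\in I}\|\theta_j^t-\theta^*\|_\Sigma^2+\frac{24\,\sigma^2\log(m/\delta)}n .$$

The dimension appears nowhere in this statement. The list may mix clipped runs with streaming Lasso, ridge and Huber estimators.

## 5 Proof Sketch of the Main Results

**(i) Three ways to mislead validation.** Measure errors in units of $1/\sqrt N$ and samples in units of $\sqrt N$. An outlier of size $r$ can then appear in the stream with probability about $r^{-2}$.

- A heavily clipped run can have bias $r$. One outlier in the window, in the direction of the bias, makes that run win. This gives $r^{-2}$.
- An outlier rewards the unclipped run by about $r$ for a head start of order one. If a fraction $f$ of the stream remains, the later penalty is about $fr^2$. The run wins when $f\lesssim1/r$, which gives $r^{-3}$.
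- One outlier can corrupt a run and a second can confirm it. This gives $r^{-4}$.

**(ii) No other way is more likely.** When all levels are at least $\sqrt N$, one random variable controls all runs at once, apart from the effect of a single large sample. We then sum over the position of that sample.

**(iii) Two supermartingales.** Evaluating at the midpoint splits the strong convexity gap into two equal parts. One part pays for the variance in the total weight. The other pays for the variance in the reciprocal of each weight. The geometric mean of the two resulting processes no longer contains the weights, and it bounds an exponential moment of the regret.

## 6 Conclusion and Future Direction

Selecting a clipped run by its raw validation loss can undo the benefit of clipping. Clipping the loss differences and mixing the candidates restores exponential concentration at a dimension-free cost. Our results are theoretical, and we report no experiments.

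Three questions remain open. We do not know whether the factor $m$ in Theorem 1(a) is needed. We do not know how far the premise of Theorem 3 can be weakened. It would also be useful to have a rule for moving candidates that is given $\delta$ in place of a noise bound.

## A Organization

Appendix B proves Theorem 1. Appendices C and D prove Theorems 2 and 3, and do not depend on Appendix B. Appendix E proves the corollaries.

## B Proof of Theorem 1

Fix a run and a reference point $z$. Put $e^t=\theta^t-z$, $\xi_t=x_t-z$ and $S_t=(t+\gamma)e^{t+1}$. The update rule gives

$$S_t-S_{t-1}=\Pi_t:=\text{the point of }[e^t-\lambda,\,e^t+\lambda]\text{ nearest to }\xi_t. \tag{3}$$

Both $\Pi_t$ and $e^{t+1}$ lie between $e^t$ and $\xi_t$. Sequential validation minimizes

$$V=\sum_{t\in I}\Big(\tfrac12(e^t)^2-e^t\xi_t\Big).$$

We take $z=0$ in the lower bounds and $z=\theta^*$ in the upper bounds. Note that $t-1\ge0.8N=4n$ for $t\in I$. We also use Doob's inequality for averages of i.i.d. variables $Y_i\ge0$:

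$$\Pr\Big(\max_t\frac1t\sum_{i\le t}Y_i>y\Big)\le\frac{\mathbb EY_1}{y}. \tag{4}$$

### B.1 The lower bound in (a)

Put $s=3r/\sqrt N$, $H=1/(2s)$ and $M=5ns$. Let $x$ equal $H$ with probability $a=2s^2\le0.045$, equal $-M$ with probability $b=1/(2M^2)$, and equal $0$ otherwise. Then $\mathbb Ex^2=1$ and $\theta^*=s\,(1-\frac1{18r^2})$.

**The event.** With probability $nb(1-b)^{N-1}\ge1/(100r^2)$, the value $-M$ occurs exactly once, at a time $T\in I$. Given $T$, the other samples are independent and equal $H$ with probability at most $1.01a$. Consider three further conditions:

1. At most $1.2an$ samples in $I$ equal $H$.
2. At most $2aN$ samples in total are nonzero.
3. For every $t$, at most $t/2$ of the first $t$ samples are nonzero.

Since $an=3.6r^2\ge360$, Chebyshev's inequality bounds the failure probabilities of the first two by $0.08$ and $0.01$. By (4), the third fails at some $t\le N-n$ with probability at most $0.1$. For larger $t$ it follows from the second. So the whole event has probability at least $1/(125r^2)$, and we work on it.

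**The run with a small level.** Its level satisfies $\lambda\le1/(200s)$. While $|\theta^t|\le\lambda$, (3) gives $\Pi_t=0$ at zero samples and $|\Pi_t|\le2\lambda$ at the others. By condition 3 and induction, $|\theta^t|\le\lambda$ for all $t$. By condition 2,

$$|\theta^t|\le\frac{4aN\lambda}{0.8N}\le\frac s{20}\qquad(t\in I).$$

Also $\sum_{t\in I}|x_t|\le M+1.2anH=6.2ns$. Hence this run has $V\le0.32\,ns^2$.

**An arbitrary run.** Before the sample $x_T$ is used, the iterates lie in $[0,H]$ and $S_t$ is nondecreasing. So $\theta^t\le\frac54\theta^T$ for $t\in I$ with $t\le T$. From time $T$ on, $\max\{\theta^t,0\}$ increases only at samples equal to $H$, and by at most $H/(4n)$ each time. So $\theta^t\le\theta^T+0.3s$ for $T\le t\le N+1$. Therefore

$$V\ge M\theta^T-1.2ns\big(\tfrac54\theta^T+0.3s\big)=ns\,(3.5\,\theta^T-0.36s).$$

The selected run has $V\le0.32ns^2$. It thus has $\theta^T\le0.2s$ and $\theta^{N+1}\le s/2$. Its error exceeds $s/3=r/\sqrt N$. ∎

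### B.2 The upper bound in (a)

Let $r\ge1$. For each run put $\Gamma=\sum_{t\in I}(e^t)^2$. For the sample mean, both $\mathbb E\Gamma$ and $\mathbb E(\sum_Ie^t\xi_t)^2$ are at most $1/4$. So it has $V\le2r^2$ except with probability $1/r^2$.

The Dubins–Savage inequality [6] states that a martingale started at zero ever exceeds $a$ plus $b$ times its accumulated conditional variance with probability at most $1/(1+ab)$. Hence each run has $\sum_Ie^t\xi_t\le r^2+\Gamma/4$ except with probability $4/r^2$.

For each run, also put $\eta_t=1/(t+\gamma)$ and $f(\theta)=\mathbb E\,\mathrm{clip}(x-\theta,\lambda)$. Clipping is 1-Lipschitz. So $f$ is 1-Lipschitz, and the martingale differences $\zeta_t=\mathrm{clip}(x_t-\theta^t,\lambda)-f(\theta^t)$ have conditional variance at most $1$. By Kolmogorov's inequality, all partial sums of $\eta_t\zeta_t$ over $I$ are at most $r/\sqrt N$ in absolute value, except with probability $1/r^2$.

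All these events hold together with probability at least $1-6m/r^2$. The selected run then has $\Gamma\le12r^2$. For $t<t'$ in $I\cup\{N+1\}$, it satisfies

$$\Big|e^{t'}-e^t-f(\theta^*)\sum_{i=t}^{t'-1}\eta_i\Big|\le\frac{\sqrt{n\Gamma}}{0.8N}+\frac{2r}{\sqrt N}\le\frac{4r}{\sqrt N}. \tag{5}$$

Choose $t_1$ among the first $\lfloor n/3\rfloor$ times of $I$, and $t_2$ among the last $\lfloor n/3\rfloor$, with $|e^{t_1}|,|e^{t_2}|\le Cr/\sqrt N$. This is possible because $\Gamma\le12r^2$. By (5),

$$|f(\theta^*)|\sum_{i=t_2}^{N}\eta_i\le|f(\theta^*)|\sum_{i=t_1}^{t_2-1}\eta_i\le\frac{Cr}{\sqrt N}.$$

Applying (5) to $t_2$ and $N+1$ gives $|e^{N+1}|\le Cr/\sqrt N$. Rescaling $r$ completes the proof. ∎

### B.3 The lower bounds in (b) and (c)

**Two outliers.** Let $M=5r\sqrt N$. Let $x=M$ with probability $M^{-2}$ and $x=0$ otherwise. With probability at least $c/r^4$ there are exactly two nonzero samples, one before the window and one at a time $T\in I$.

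By (3), the run with level $\lambda$ has $\theta^T=h/(T-1)$, where $h=\min\{\lambda,M\}$. Hence it has $V\ge-1.25Mh/N$. The unclipped run has

$$V\le\frac n2\Big(\frac{2M}{0.8N}\Big)^2-\frac{M^2}N=-\frac{3M^2}{8N}.$$

So the selected run has $h\ge0.3M$. Since $S_t$ is nondecreasing, its output is at least $h/N\ge1.5r/\sqrt N$, whereas $\theta^*\le0.2/\sqrt N$. This proves the lower bound in (b), which includes the dyadic grid.

**One late outlier.** Take the levels $\{\sqrt N,\infty\}$. Put $H=2\sqrt N$ and $M=3r\sqrt N$. Let $x$ equal $H$ with probability $1/(2H^2)$, equal $M$ with probability $1/(2M^2)$, and equal $0$ otherwise. With probability at least $c/r^3$, the only nonzero samples are one $H$ before the window and one $M$ at a time $T\ge N-N/(10r)$.

At time $T$ the two runs equal $\sqrt N/(T-1)$ and $2\sqrt N/(T-1)$. Hence

$$V_\infty-V_{\sqrt N}\le\frac{nH^2+(N-T)(H+M)^2}{2(0.8N)^2}-\frac M{\sqrt N}\le\frac58+2r-3r<0 .$$

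The unclipped run is selected. Its output is at least $3r/\sqrt N$, whereas $\theta^*\le1/\sqrt N$. ∎

### B.4 The upper bounds in (b) and (c)

Put $B=r\sqrt N$. It suffices to bound the probability that the selected run has $|S_N|>100B$, and then to rescale $r$. Call a sample *small* if $|\xi_t|\le\sqrt N/2$, *large* if $|\xi_t|>B$, and *medium* otherwise. Define

$$Z=\sqrt N+\max_{t\le N}\Big|\sum_{i\le t,\ i\text{ small}}\xi_i\Big|+\sum_{i\text{ medium}}|\xi_i| .$$

**Step 1: a good event.** We have $\mathbb E[|\xi|;\,|\xi|>\sqrt N/2]\le2/\sqrt N$. So the drift of the small sums and the mean of the medium sum are each at most $2\sqrt N$. Doob's inequality then gives $\mathbb EZ\le7\sqrt N$.

The centered small sum has fourth moment at most $CN^2$, so its maximum exceeds $B$ with probability at most $C/r^4$. By Bennett's inequality, the medium sum exceeds its mean by $y$ with probability at most $(eN/(yB))^{y/B}$. Taking $y=2B$ gives $\Pr(Z>8B)\le C/r^4$.

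Two large samples occur with probability at most $(N/B^2)^2=r^{-4}$. By (4) applied to $\xi_i^2$, some average $\frac1t\sum_{i\le t}|\xi_i|$ exceeds $\sqrt N/2$ with probability at most $4/N\le4/r^4$. From now on we exclude these three events.

**Step 2: all runs at once.** Initially $|e^1|\le1\le\sqrt N/2$. If $|e^t|\le\sqrt N/2\le\lambda/2$, then (3) shows that

$$\Pi_t\text{ lies between }0\text{ and }\xi_t,\qquad|\Pi_t|\le\tfrac32\lambda,\qquad\Pi_t=\xi_t\ \text{ if }|\xi_t|\le\lambda/2. \tag{6}$$

By induction, $|e^{t+1}|\le\frac1t\sum_{i\le t}|\xi_i|\le\sqrt N/2$. So (6) holds for every run at all times. In particular, the samples that are not large contribute at most $Z$ to any $|S_t|$.

If the selected run has $|S_N|>100B$, there must therefore be a large sample, at some time $T$, with $|\Pi_T|>92B$. Let $k(T)=\min\{n,N-T\}$ be the number of window times after $T$. For another run with sums $S'_t$ and score $V'$, put $D_t=S_t-S'_t$ and $h=\Pi_T-\Pi'_T$. Then

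$$0\ge V-V'=\sum_{t\in I}\frac{D_{t-1}^2}{2(t-1)^2}+\sum_{t\in I}\frac{D_{t-1}S'_{t-1}}{(t-1)^2}-\sum_{t\in I}\frac{D_{t-1}\xi_t}{t-1}. \tag{7}$$

**Step 3: the bound $r^{-3}$.** Compare with the run at level $\sqrt N$. By (6), $|S'_t|\le3Z$ and $90B\le|h|\le|\xi_T|$. Away from time $T$, the sequence $D_t$ changes only at medium samples, with total variation at most $Z\le8B$. Thus $|D_t|\le Z$ for $t<T$, and $|h|/2\le|D_t|\le2|h|$ for $t\ge T$. We bound the sums in (7) as follows.

- The first sum is at least $k(T)B^2/N^2$.
- The second is at most $C|h|Z/N$ in absolute value.
- In the third, the term $t=T$, if present, is at most $CZ|\xi_T|/N$ in absolute value.
- The other terms of the third sum total at most $C|h|Z/N$, by Abel summation. Indeed, the partial sums of the samples that are not large are bounded by $Z$. The coefficients $D_{t-1}/(t-1)$ have maximum and total variation at most $C|h|/N$ on $I$.

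Hence $k(T)\le CNZ|\xi_T|/B^2$.

For a fixed $T$, let $Z^{(T)}$ be $Z$ computed with $\xi_T$ replaced by $0$. It is independent of $\xi_T$, it equals $Z$ when $\xi_T$ is large, and it is always at most $2Z$. Let $\xi'$ be a copy of $\xi_1$ independent of the stream. At most $1+5y$ values of $T$ have $k(T)\le y$. So the probability in question is at most

$$\sum_{T=1}^N\Pr\Big(|\xi'|>B,\ k(T)\le\frac{CNZ|\xi'|}{B^2}\Big)\le\frac1{B^2}+\frac{CN\,\mathbb EZ\;\mathbb E[|\xi'|;\,|\xi'|>B]}{B^2}\le\frac C{r^3}.$$

**Step 4: the bound $r^{-4}$ on the dyadic grid.** Compare instead with the run whose level lies in $[2B,4B)$. By (6), $|S'_t|\le14B$ and $|h|\ge86B$, and the selected run has the larger level. Both runs have $\Pi_t=\xi_t$ for $t\ne T$, so $D_t=h\,\mathbf 1\{t\ge T\}$.

Ties go to the smaller level, so (7) is strict and $k=k(T)\ge1$. Since $h^2/2-14B|h|\ge B|h|$, it gives

$$\Big|\sum_{t=N-k+1}^N\frac N{t-1}\,\xi_t\Big|>k\varepsilon,\qquad\varepsilon=\frac BN .$$

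Let $p_k$ be the probability of this event, which is independent of $\xi_T$. Summing over $T$ bounds the probability in question by

$$B^{-2}\Big(Np_n+\sum_{k=1}^{n-1}p_k\Big).$$

Chebyshev's inequality gives $Np_n\le8/\varepsilon^2$. For the sum we use a quantitative form of the Hsu–Robbins theorem [7]. Terms with $k<4/\varepsilon^2$ contribute at most $4/\varepsilon^2$. For larger $k$, replace each $\xi_t$ by $\xi_t\mathbf 1\{|\xi_t|\le k\varepsilon\}$. The weighted sum then has mean at most $2/\varepsilon\le k\varepsilon/2$ in absolute value, and a fourth-moment bound gives

$$p_k\le k\Pr(|\xi|>k\varepsilon)+C\,\frac{k\,\mathbb E[\xi^4;\,|\xi|\le k\varepsilon]+k^2}{(k\varepsilon)^4}.$$

Use $\sum_{k<y}k\le y^2$ and $\sum_{k\ge y}k^{-3}\le C/y^2$ with $y=|\xi|/\varepsilon$, together with $\sum_{k\ge4/\varepsilon^2}k^{-2}\le C\varepsilon^2$. Each of the three terms then sums to at most $C/\varepsilon^2$. The total probability is at most $C/(B\varepsilon)^2=C/r^4$. ∎

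## C Proof of Theorem 2

For every real $y$,

$$e^{\mathrm{clip}(y,1)}\le1+y+\tfrac34y^2. \tag{8}$$

On $[-1,1]$ this follows from $e^y\le1+y+(e-2)y^2$. On each of the two remaining half-lines, the left side is constant and the right side increases with $|y|$.

Fix $t\in I$, condition on $x_1,\dots,x_{t-1}$, and drop the index $t$. Let $\pi_j$ be the normalized weights, and put

$$z_j=\tfrac12(\bar\theta+\theta_j),\qquad d_j=\|\theta_j-\bar\theta\|,\qquad g_j=\mathcal R(\bar\theta)-\mathcal R(\theta_j).$$

Since $\|z_j-\bar\theta\|=d_j/2$, condition (2) and the choice of $\nu$ give

$$\tfrac34\,\mathbb Ey_j^2\le\frac{3vd_j^2}{16\nu^2}\le\frac{\tau d_j^2}{8\nu}. \tag{9}$$

Apply (1) to the combination $\bar\theta=\sum_j\pi_jz_j$, and then to $z_j=\frac12\bar\theta+\frac12\theta_j$. This gives

$$\sum_j\pi_j\,\mathbb Ey_j\le-\sum_j\pi_j\frac{\tau d_j^2}{8\nu},\qquad\mathbb Ey_j\ge\frac{g_j}{2\nu}+\frac{\tau d_j^2}{8\nu}. \tag{10}$$

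Combining (8) at $y_j$ and at $-y_j$ with (9) and (10), we obtain

$$\sum_j\pi_j\,\mathbb Ee^{\mathrm{clip}(y_j,1)}\le1,\qquad\mathbb Ee^{-\mathrm{clip}(y_j,1)}\le1-\frac{g_j}{2\nu}\le e^{-g_j/(2\nu)}. \tag{11}$$

Let $Y_j^t$ and $G_j^t$ be the sums of $\mathrm{clip}(y_j^i,1)$ and of $g_j^i$ over $i\in I$ with $i\le t$. At time $t$, the weight $\pi_j$ is proportional to $e^{Y_j^{t-1}}$. So by (11),

$$\Phi_t=\frac1m\sum_je^{Y_j^t}\qquad\text{and}\qquad\Psi_t=\frac1m\sum_je^{-Y_j^t+G_j^t/(2\nu)}$$

are nonnegative supermartingales started at $1$. The arithmetic–geometric mean inequality, applied for each $j$, gives

$$\frac1m\sum_je^{G_j^N/(4\nu)}\le\frac{\Phi_N+\Psi_N}2 .$$

The right side has mean at most $1$. By Markov's inequality, $\max_jG_j^N\le4\nu\log(m/\delta)$ with probability at least $1-\delta$. Finally, convexity gives $\mathcal R(\hat\theta)\le\frac1n\sum_{t\in I}\mathcal R(\bar\theta^t)$. ∎

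## D Proof of Theorem 3

Condition on the first $N-2n$ samples. Let $u_*$ be the stored point of smallest risk. We may assume $\mathcal R(u_*)-\mathcal R(\theta^*)\le\Delta$, since otherwise nothing is claimed.

**The pilot.** Fix $k$, and put $D_k=\mathcal R(u_k)-\mathcal R(u_*)\ge0$ and $E_k=D_k+\Delta$. Both $u_k$ and $u_*$ lie within $\sqrt{2E_k/\tau}$ of $\theta^*$. By (2) and $E_k\ge\tau\rho^2/6$,

$$\mathbb E\big(\mathcal L(u_k,x)-\mathcal L(u_*,x)\big)^2\le\Big(v+\frac{2AE_k}\tau\Big)\frac{8E_k}\tau\le\frac{48\,\bar v\,E_k^2}{(\tau\rho)^2}.$$

By Chebyshev's inequality and the choice of $\ell$, each block mean of this difference is at least $D_k-E_k/2=(D_k-\Delta)/2$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, this holds in more than half of the blocks for every $k$, except with probability $m\,e^{-\lfloor n/\ell\rfloor/8}$.

On that event $u_*$ is unbeaten, because $(D_k-\Delta)/2\ge-\Delta/2$. It also beats every $k$ with $D_k>2\Delta$. Hence

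$$\mathcal R(\hat u)-\mathcal R(\theta^*)\le3\Delta=\tfrac\tau2\rho^2\qquad\text{and}\qquad\|\hat u-\theta^*\|\le\rho .$$

**Shrinking does not increase the risk.** If $\|\theta_j^t-\hat u\|_\circ\le2\rho$, then $\tilde\theta_j^t=\theta_j^t$. Otherwise $\|\theta_j^t-\theta^*\|>\rho$, so $\mathcal R(\theta_j^t)\ge\mathcal R(\hat u)$. The point $\tilde\theta_j^t$ lies on the segment from $\hat u$ to $\theta_j^t$. In both cases, convexity gives $\mathcal R(\tilde\theta_j^t)\le\mathcal R(\theta_j^t)$.

**Conclusion.** The new candidates lie in the convex set $\{\theta\in\Theta:\|\theta-\hat u\|_\circ\le2\rho\}$. On this set $\|\theta-\theta^*\|\le3\sqrt\kappa\,\rho$, so (2) holds there with $(\bar v,0)$ in place of $(v,A)$. Apply Theorem 2 on this set, conditionally on the first $N-n$ samples. ∎

## E Proofs of Corollaries

In both examples $\tau=1$ and $\mathcal R(\theta)-\mathcal R(\theta^*)=\frac12\|\theta-\theta^*\|^2$. The choice $\rho^2=v/(9\kappa A)$ gives $\bar v=2v$ and $\ell=\lceil13824\,\kappa A\rceil$. The premise of Theorem 3 becomes

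$$\min_j\|u_j-\theta^*\|^2\le\frac{v}{27\kappa A},$$

and its remainder in squared error becomes $24v\log(m/\delta)/n$. Moreover, $m\,e^{-\lfloor n/\ell\rfloor/8}\le\delta$ once $n\ge C\kappa A\log(m/\delta)$.

**Corollary 4.** Take $\kappa=A=1$ and use the enlarged list of $2m$ candidates. Let $j$ minimize $Q_\delta(u_j)$. With probability at least $1-\delta$ we have $\|u_j-\theta^*\|_2\le Q_\delta(u_j)$, and then the premise holds. Compare with the constant candidate $u_j$ in Theorem 3 and add the three failure probabilities. ∎

**Corollary 5.** Substitute $v=\sigma^2$, $A=C_4$ and $\|\cdot\|=\|\cdot\|_\Sigma$. ∎
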